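\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Mul}{Mul}
\DeclareMathOperator{\Pos}{Pos}

\title{Finite-time convergence of deep networks on all data sets\\
from one initialization, and the number of weights it takes}
\author{Claude}
\date{Autonomous unpublished manuscript}

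\begin{document}
\maketitle

\begin{abstract}
Rankawat, Rankawat and Oza proposed a non-Lipschitz weight update meant to drive the
error of a deep network on one example to zero within a time known in advance. We prove
such a guarantee for whole training sets, with the network, its initial weights and the
deadline all fixed before any data are seen. For fixed $d$ and $m$, there is a fully
connected sigmoid network with $(d+m-1+o(1))N$ weights, and a single initialization, from
which their update fits every set of $N$ separated inputs in $[0,1]^d$ with bounded targets
in $\R^m$ exactly and by the deadline. For scalar targets and $d$ a power of two, the size
$(1+o(1))dN$ is optimal, including the constant: no smaller model has this property under
any continuous training law that ignores the order of the samples. For other $d$ and $m$
the size is optimal within a factor of three. A sliding-mode variant of the update tracks
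moving inputs and targets with zero error for all times after the deadline, from arbitrary
initial weights and under persistent disturbances.
\end{abstract}

\section{Introduction}

A network that must learn in real time is configured before its training data arrive. Its
designer would like to promise that, whichever data do arrive, the training error will be
zero by a given time. Such a promise has to hold for all admissible data sets at once,
including those that depend on the network, as happens inside a feedback loop. This paper
shows that the promise can be kept and determines how large the network has to be.

Deep learning theory mostly treats one data set at a time. For each fixed set of $N$
separated inputs, gradient descent from random weights succeeds with high probability when
the width is polynomial in $N$ \citep{allenzhu}. Under other conditions on the data and the
initialization, one layer of width $N$ is enough \citep{nguyen}, and the number of weights
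can be brought down to $N$ times a polylogarithmic factor \citep{kawaguchi,bombari}. The
result of \citet{bombari}, for instance, holds with high probability over random inputs.
These near-minimal bounds do not give one initialization that serves every data set.
\citet{chatterjee} does use a deterministic initialization, but needs linearly independent
inputs, so that $N$ is at most the input dimension $d$. If one asks only that interpolating
weights exist, then $O(N)$ weights suffice for fixed $d$ \citep{huang,yun,madden}. The ReLU
network of \citet{yun} has $4N+O(d\sqrt N)$ weights, with a leading term independent of $d$.

Control theory supplies the notions of finite-time and fixed-time stability
\citep{bhat,polyakov}. Rescaled gradient flows have these properties when the objective
satisfies a Polyak--{\L}ojasiewicz inequality \citep{garg,budhraja}, and
\citet{chen} obtains an a priori stopping time for deep networks provided the Jacobian
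keeps full rank along the trajectory. Our starting point is the main theorem of
\citet[Theorem~2]{source}. It takes the loss as a Lyapunov function and asserts finite-time
convergence of a multi-layer perceptron under a fractional-power update. Its loss involves
a single input and target, and its extension to perturbed inputs covers only perturbations
with a vanishing bound.

We keep the update of \citep{source} and make three contributions.
\begin{enumerate}
\item One initialization of a sigmoid network with $(d+m-1+o(1))N$ weights meets any
prescribed settling time on every separated data set with $N$ samples and $m$ outputs
(Theorem~\ref{thm:main}). All weights are trained, the gains are arbitrary, and nothing is
assumed about the trajectory.
\item With a sign update and a leakage term, the same network keeps the error at exactly zero
while the inputs and targets move through the whole admissible set
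(Theorem~\ref{thm:track}).
\item Any model with a guarantee of the first kind needs $(1-o(1))dN$ parameters when $d$ is
a power of two (Theorem~\ref{thm:lower}). For scalar targets the threshold is therefore $dN$
(Corollary~\ref{cor:threshold}), which exceeds the size needed for interpolation by a
factor of order $d$.
\end{enumerate}
The upper bound uses the shifted grids from the superposition theorems of
\citet{kolmogorov} and \citet{ostrand}, and the output scaling of lazy training
\citep{chizat}. The lower bound uses a characteristic class that \citet{cohen} and
\citet{chisholm} computed to bound the dimension of \emph{linear} spaces that interpolate on
every $N$ points; we show that it also obstructs nonlinear training. Deriving parameter
counts from continuity and the Borsuk--Ulam theorem goes back to \citet{devore}. We know of
no earlier result that identifies this threshold for neural network training.

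Section~\ref{s:motivation} gives the Lyapunov argument. Section~\ref{s:multi} constructs the
initialization and proves the main theorem, and Section~\ref{s:perturb} treats
perturbations. Section~\ref{s:lower} proves the lower bound, and
Section~\ref{s:conclusion} lists limitations and open questions.

\section{Proposed initialization for the weight update}

We consider fully connected networks with $L$ hidden layers,
\[
z^0=x\in\R^d,\qquad z^l=\sigma(W^lz^{l-1}+b^l)\quad(1\le l\le L),\qquad
f_\theta(x)=W^{L+1}z^L+b^{L+1}\in\R^m,
\]
where $\sigma(u)=1/(1+e^{-u})$. The vector $\theta\in\R^P$ lists all entries of all $W^l$ and
$b^l$, including those initialized at zero. We call all of them weights, and those with
$l\le L$ hidden weights. The output layer is affine. If a sigmoid follows it, as in
\citep{source}, our results apply with the error measured before that sigmoid, against
$\sigma^{-1}$ of the targets.

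For inputs $X=(x_1,\dots,x_N)$ and targets $y^\star\in\R^{Nm}$, put
\[
F(\theta,X)=(f_\theta(x_i))_{i\le N},\qquad J=\partial_\theta F,\qquad \bar e=F-y^\star .
\]
The loss of \citep{source}, summed over the samples, and their weight update are
\begin{equation}\label{e:law}
E=\frac{\|\bar e\|_{1+\alpha}^{1+\alpha}}{1+\alpha},\qquad
\dot\theta_\ell=-k_\ell\,\sign(g_\ell)\,|g_\ell|^\alpha E^\beta,\qquad g=\nabla_\theta E .
\end{equation}
Unless stated otherwise, $\alpha>0$, $\beta\ge0$ and $\alpha+\beta<1$. The gains $k_\ell$ are
positive, and $\kappa=k_{\max}/k_{\min}$. The right-hand side of \eqref{e:law} is continuous,
so solutions exist. They need not be unique, and our statements concern all maximal
solutions.

\subsection{Motivation}\label{s:motivation}

Along \eqref{e:law},
\begin{equation}\label{e:Edot}
\dot E=-E^\beta\sum_\ell k_\ell|g_\ell|^{1+\alpha}.
\end{equation}
The proof in \citep{source} bounds this sum below by a constant, using a lower bound on the
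inputs to a layer. That step also needs a lower bound on the back-propagated errors, which
vanish at $\bar e=0$. A condition on $J$ repairs it. The following lemma adapts the standard
trapping argument (see \citep{chatterjee}) to \eqref{e:law}. Write $Q(\theta_0,r)$ for the
cube $\{\theta:\|\theta-\theta_0\|_\infty\le r\}$ and $D=\|\bar e\|_{1+\alpha}$.

\begin{lemma}\label{lem:settle}
Let $\mu>0$. Suppose that $\|J^\top v\|_\infty\ge\mu\|v\|_1$ for all $v\in\R^{Nm}$ at every
point of $Q(\theta_0,r)$, and that $\kappa D(\theta_0)<\mu r$. Then every solution of
\eqref{e:law} from $\theta_0$ stays in this cube for all $t\ge0$, and it is constant with
$\bar e=0$ for
\[
t\ge\frac{E(\theta_0)^{1-\alpha-\beta}}{(1-\alpha-\beta)\,k_{\min}\,\mu^{1+\alpha}} .
\]
\end{lemma}

\begin{proof}
By \eqref{e:Edot}, $E$ does not increase. Once it is zero, $g=0$ and the solution is
constant. Consider times at which $E>0$ and the solution has not left the cube. We have
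$g=J^\top v$, where $v$ has entries $\sign(\bar e_i)|\bar e_i|^\alpha$. Since
$\|v\|_1\ge\|v\|_{(1+\alpha)/\alpha}=D^\alpha$, we get $\|g\|_\infty\ge\mu D^\alpha$. Also
$\|\dot\theta\|_\infty\le k_{\max}E^\beta\|g\|_\infty^\alpha$. Hence
\[
-D^\alpha\dot D=-\dot E\ge k_{\min}E^\beta\|g\|_\infty^{1+\alpha}
\ge\frac{\mu D^\alpha}{\kappa}\|\dot\theta\|_\infty .
\]
Integration gives $\|\theta(t)-\theta_0\|_\infty\le\kappa D(\theta_0)/\mu<r$. So the solution
never reaches the boundary of the cube, and it exists for all $t\ge0$. As
$D^{1+\alpha}\ge E$, the first inequality above also gives
\begin{equation}\label{e:decay}
\dot E\le-k_{\min}\mu^{1+\alpha}E^{\alpha+\beta}.
\end{equation}
Thus $E^{1-\alpha-\beta}$ decreases at rate at least
$(1-\alpha-\beta)k_{\min}\mu^{1+\alpha}$ until it vanishes.
\end{proof}

For $N=1$, the output biases give $\|J^\top v\|_\infty\ge\|v\|_1/m$ on all of $\R^P$.
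Lemma~\ref{lem:settle} then yields the conclusion of \citep[Theorem~2]{source} for our
networks, from any initial weights. For $N\ge2$ the initial weights matter. For example,
$\theta=0$ is an equilibrium with positive loss when the targets are $y,-y,0,\dots,0$ with
$y\ne0$.

\subsection{Multi Sample Case}\label{s:multi}

The only information available to the designer is $N$, $d$, $m$ and the following bounds.

\begin{assumption}\label{as:data}
There are known constants $\gamma\in(0,1]$ and $Y>0$ such that $x_i\in[0,1]^d$,
$\|x_i-x_{i'}\|_2\ge\gamma$ for $i\ne i'$, and $\|y^\star\|_\infty\le Y$.
\end{assumption}

Let $\cX$ be the set of such $X$, which we take to be nonempty, and let $\cD$ be the set of
such pairs $(X,y^\star)$. Both are compact. Call $\theta_0$ \emph{$T$-universal} if, for every
data set in $\cD$, every solution of \eqref{e:law} from $\theta_0$ exists for all $t\ge0$ and
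has $\bar e(t)=0$ for all $t\ge T$.

We look for weights at which the network computes the zero function while $J$ has full row
rank for every $X\in\cX$. We first build a linear model of this kind and then realize it in a
network. All constants in $O(\cdot)$ in this subsection are absolute.

\paragraph{A linear model.}
Put $G=d+m-1$ and $\delta=1/(4G)$, and let $K$ be the least integer with $2^K>d/\gamma+1$.
Write $u_+=\max\{u,0\}$. Two continuous functions of $u\in[0,2^K)$ can be computed in $O(K)$
steps, each with $O(1)$ affine operations and positive parts.
\begin{itemize}
\item Start from $\varrho=u$ and replace $\varrho$ by $|\varrho-2^i|$ for $i=K-1,\dots,0$.
This preserves the distance to $\Z$ and ends in $[0,1]$, so
$\dist(u,\Z)=\frac12-|\varrho-\frac12|$.
\item Start from $\varrho=u$ and replace $\varrho$ by
$\varrho-2^i\delta^{-1}[(\varrho-2^i)_+-(\varrho-2^i-\delta)_+]$ for $i=K-1,\dots,0$. Put
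$\fl(u)=u-\varrho$. If $\dist(u,\Z)>\delta$, each step subtracts $2^i$ when $\varrho>2^i$ and
does nothing otherwise, so $\fl(u)=\lfloor u\rfloor$.
\end{itemize}
These are the usual folding and bit-extraction devices \citep{telgarsky,bartlett}. For
$x=(x^{(1)},\dots,x^{(d)})\in[0,1]^d$, $1\le j\le G$ and $1\le p\le d-1$, let
$u_{jp}=(d/\gamma)x^{(p)}+j/G$. Define the continuous functions
\[
\chi_j(x)=\Big(\delta-\sum_{p=1}^{d-1}\big(2\delta-\dist(u_{jp},\Z)\big)_+\Big)_+,\qquad
h_j(x)=x^{(d)}+2\sum_{p=1}^{d-1}2^{K(p-1)}\fl(u_{jp}).
\]
Thus $\chi_j$ vanishes near the walls of the $j$th of $G$ shifted grids, and away from the
walls $h_j$ records the cell and the last coordinate. Let
$\phi_j=(1,j,\dots,j^{m-1})\in\R^m$. Any $m$ of these vectors form a basis. For $n\ge N$, the
linear model with coefficients $\omega=(\omega_{j,q})$ is
\begin{equation}\label{e:linear}
\Lambda_\omega(x)=\sum_{j=1}^G\phi_j\,\chi_j(x)\sum_{q=0}^{n-1}\omega_{j,q}\,e^{q h_j(x)} .
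\end{equation}

\begin{lemma}\label{lem:linear}
For every $X\in\cX$, the linear map $\omega\mapsto(\Lambda_\omega(x_i))_{i\le N}$ is onto
$\R^{Nm}$.
\end{lemma}

\begin{proof}
Fix $x$. For each $p$, at most one $j$ has $\dist(u_{jp},\Z)<2\delta=1/(2G)$, because
different shifts are at least $1/G$ apart modulo one. So $\chi_j(x)=\delta$ for at least
$G-(d-1)=m$ values of $j$.

If $\chi_j(x)>0$, then $\dist(u_{jp},\Z)>\delta$ for all $p$, so
$\fl(u_{jp})=\lfloor u_{jp}\rfloor\in\{0,\dots,2^K-1\}$. In that case $h_j(x)$ determines
these integers and $x^{(d)}$. Two points with $\chi_j>0$ and equal $h_j$ are therefore at
distance at most $\sqrt{d-1}\,\gamma/d<\gamma$.

Now take any $y_1,\dots,y_N\in\R^m$. By the first paragraph we can write
$y_i=\sum_j c_{ij}\chi_j(x_i)\phi_j$, summing over those $j$ with $\chi_j(x_i)>0$. By the
second, for each $j$ the numbers $e^{h_j(x_i)}$ with $\chi_j(x_i)>0$ are distinct. Some
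polynomial of degree less than $N$ takes the values $c_{ij}$ at them. Let
$(\omega_{j,q})_q$ be its coefficients.
\end{proof}

\paragraph{Realization by a sigmoid network.}
The next lemma spends only $1+o(1)$ weights on each coefficient of \eqref{e:linear}. Below,
$C$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:network}
Each of the following networks has weights $\bar\theta$ such that $f_{\bar\theta}\equiv0$ on
$\R^d$ and, for every $X\in\cX$, the Jacobian of $F(\cdot,X)$ at $\bar\theta$ with respect to
the hidden weights has rank $Nm$:
\begin{enumerate}
\item[(a)] a network, depending only on $N,d,m,\gamma$, with
\begin{equation}\label{e:count}
P\le(d+m-1)N+C(d+m)^2N^{2/3}+C(d+m)^3\log(2d/\gamma);
\end{equation}
\item[(b)] every network whose hidden layers all have width at least $w$, where
\[
w\ge C(d+m),\qquad L\ge C(d+m)\big(N/w^2+\log(2d/\gamma)\big).
\]
\end{enumerate}
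\end{lemma}

\begin{proof}
\emph{Step 1: operations.} For $\eps>0$ define
\begin{align*}
\Id_\eps(u)&=\frac{4\sigma(\eps u)-2}{\eps},\qquad
\Exp_\eps(u)=\frac{\sigma(u+\log\eps)}{\eps}=\frac{e^u}{1+\eps e^u},\\
\Mul_\eps(u,v)&=\frac{\sigma(1+\eps u+\eps v)-\sigma(1+\eps u)-\sigma(1+\eps v)+\sigma(1)}
{\eps^2\sigma''(1)},\\
\Pos_\eps(u)&=\Mul_\eps\big(\Id_\eps(u),\sigma(u/\eps)\big).
\end{align*}
Here $\sigma''(1)\ne0$. As $\eps\to0$, the first three converge to $u$, $e^u$ and $uv$,
together with their first derivatives, uniformly on compact sets. For $\Mul_\eps$ this
follows from the formula
$\Mul_\eps(u,v)=\sigma''(1)^{-1}\int_0^u\int_0^v\sigma''(1+\eps a+\eps b)\,db\,da$. Since
$u\sigma(u/\eps)\to u_+$ uniformly, $\Pos_\eps(u)\to u_+$ uniformly on compact sets. For every
$\eps$ we also have the exact identities
\begin{equation}\label{e:zero}
\Id_\eps(0)=0,\qquad \Mul_\eps(0,v)=\Mul_\eps(v,0)=0 .
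\end{equation}

Call a quantity available after a layer if it is an affine function of that layer's outputs.
The next layer can apply $\Id_\eps$ or $\Exp_\eps$ to an available quantity with one unit,
and $\Mul_\eps$ to two available quantities with three units. Two layers with $O(1)$ units
can apply $\Pos_\eps$. We describe a computation in terms of the exact operations, and obtain
the network by replacing each with its $\eps$-version. A quantity needed later is copied
through each layer by an identity operation, as in the register model of \citet{kidger}. All
connections that the computation does not use have weight zero.

\emph{Step 2: the computation.} Choose positive integers $n_1,n_2,n_3$ with
$n=n_1n_2n_3\ge N$. We carry $x$ and an accumulator in $\R^m$, initially zero. For each
$j=1,\dots,G$ in turn, first compute $h_j$ and $\chi_j$ in $O(K)$ layers of width $O(d+m)$,
and carry these too. Then, for each $c=0,\dots,n_3-1$ in turn, use five layers to compute:
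\begin{enumerate}
\item $\zeta_a=e^{ah_j}$ for $0\le a<n_1$;
\item $\tau_b=\sum_a\omega_{j,\,a+n_1b+n_1n_2c}\,\zeta_a$ for $0\le b<n_2$, each by one
identity operation applied to the sum;
\item $\psi_b=e^{(n_1b+n_1n_2c)h_j}$ for $0\le b<n_2$, while copying the $\tau_b$;
\item the products $\tau_b\psi_b$;
\item the product of $\chi_j$ and $\sum_b\tau_b\psi_b$.
\end{enumerate}
Add $\phi_j$ times the last product to the accumulator, which is an affine operation. This is
the block evaluation of a polynomial due to \citet{paterson}. Apart from $O(d+m)$ units each,
the five layers have widths $n_1$, $n_2$, $2n_2$, $3n_2$ and $0$. The output layer returns the
accumulator. With exact operations the output is $\Lambda_\omega(x)$.

In the network, the factor $1/\eps$ in $\Exp_\eps$ cancels the factor $\eps$ inside
$\Id_\eps$. So each $\omega_{j,q}$ is itself a hidden weight, joining the first two of five
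such layers, and no other weight depends on it. Let $\bar\theta$ be the weight vector with
$\omega=0$. By \eqref{e:zero}, all the $\tau_b$, the products in the fourth and fifth layers,
and the accumulator are then exactly zero. Hence $f_{\bar\theta}\equiv0$ for every $\eps$.

\emph{Step 3: the rank.} By induction over the layers, at $\omega=0$ every intermediate
quantity converges to its exact value as $\eps\to0$, uniformly on $[0,1]^d$. Quantities that
depend on $\omega$ pass only through $\Id_\eps$, $\Mul_\eps$ and fixed affine maps. The chain
rule therefore shows that $\partial_\omega f_\theta(x)$ at $\bar\theta$ converges uniformly to
$\partial_\omega\Lambda_\omega(x)$. The matrix $(\partial_\omega\Lambda_\omega(x_i))_{i\le N}$
is continuous in $X$ and has rank $Nm$ by Lemma~\ref{lem:linear}. Its $Nm$-th singular value
thus has a positive minimum on $\cX$. One sufficiently small $\eps$ now gives rank $Nm$ for
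all $X\in\cX$.

\emph{Step 4: the size.} For (a), take $n_1=\lceil N^{2/3}\rceil$,
$n_2=\lceil N^{1/3}\rceil$ and $n_3=1$. For each $j$, the second of the five layers has
\[
\big(n_1+O(d+m)\big)\big(n_2+O(d+m)\big)=N+O\big((d+m)N^{2/3}+(d+m)^2\big)
\]
incoming weights. The first follows a layer of width $O(d+m)$, and the other three join layers
of width $O(n_2+d+m)$. These four have $O((d+m)N^{2/3}+(d+m)^2)$ incoming weights. Computing
$h_j$ and $\chi_j$ takes $O(K(d+m)^2)$ weights, and the output layer has $O((d+m)^2)$. Summing
over $j$ gives \eqref{e:count}.

For (b), take $n_1=n_2=\lfloor w/6\rfloor$ and $n_3=\lceil N/n_1^2\rceil$. The computation has
width at most $w/2+O(d+m)\le w$ and depth $G(O(K)+5n_3)\le L$. Surplus layers at the end copy
the accumulator, and are included before $\eps$ is chosen. Surplus units have zero incoming
and outgoing weights.
\end{proof}

\paragraph{Scaling the output.}
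Fix one of these networks, and let $J_{\rm hid}$ be the hidden-weight columns of $J$. By
compactness of $\cX$, there are $r_0\in(0,1]$ and $\mu,M>0$ with two properties on
$Q(\bar\theta,r_0)\times\cX$. First, $\|J_{\rm hid}^\top v\|_\infty\ge\mu\|v\|_1$ for all $v$.
Second, the first and second derivatives of $F$ in $(\theta,X)$ have norm at most $M$, as
multilinear maps between spaces with the maximum norm. These constants do not depend on the
data set or on $Y$.

For $A\ge1$, let $\theta_A$ be $\bar\theta$ with its output layer multiplied by $A$, and let
$S_A$ be the linear map that divides the output layer by $A$. Then
$F(\theta,X)=A\,F(S_A\theta,X)$. The map $S_A$ has norm at most one and sends
$Q(\theta_A,r_0)$ into $Q(\bar\theta,r_0)$. Consequently $F(\theta_A,\cdot)\equiv0$, and on
$Q(\theta_A,r_0)\times\cX$,
\begin{equation}\label{e:scaled}
\|J^\top v\|_\infty\ge A\mu\|v\|_1,\qquad \|\partial F\|\le AM,\qquad\|\partial^2F\|\le AM .
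\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:data} hold, take any network from Lemma~\ref{lem:network}, and take any
positive gains. If $A\ge1$ and $A>\kappa NmY/(\mu r_0)$, then $\theta_A$ is $T_A$-universal for
the update \eqref{e:law}, where
\[
T_A=\frac{(NmY^{1+\alpha})^{1-\alpha-\beta}}{(1-\alpha-\beta)\,k_{\min}\,(A\mu)^{1+\alpha}} .
\]
In particular, a network of size \eqref{e:count} has $T$-universal initial weights for every
$T>0$.
\end{theorem}

\begin{proof}
For every data set in $\cD$ the initial error is $-y^\star$. So $D(\theta_A)\le NmY$ and
$E(\theta_A)\le NmY^{1+\alpha}$. By \eqref{e:scaled}, Lemma~\ref{lem:settle} applies on
$Q(\theta_A,r_0)$ with $A\mu$ in place of $\mu$. Finally, $T_A\to0$ as $A\to\infty$.
\end{proof}

\begin{remark}\label{rem:gf}
The condition $\alpha+\beta<1$ is needed. On any compact time interval, \eqref{e:Edot} gives
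$\dot E\ge-cE^{\alpha+\beta}$ for some $c$, so a positive loss stays positive if
$\alpha+\beta\ge1$. The proof of \eqref{e:decay} does not use the condition, however. With
$\alpha=1$ and $\beta=0$ it shows that ordinary gradient flow from $\theta_A$ converges
exponentially, uniformly over $\cD$.
\end{remark}

\subsection{Sensitivity to perturbations}\label{s:perturb}

Theorem~\ref{thm:main} already covers constant perturbations of any size that keep the data in
$\cD$. We now let the data move forever and also disturb the update itself.

\begin{assumption}\label{as:move}
There are known constants $\nu,k>0$ such that the path $t\mapsto(X(t),y^\star(t))\in\cD$ is
$\nu$-Lipschitz in the maximum norm, and the disturbance $\Delta(t)\in\R^P$ is measurable with
$\|\Delta(t)\|_\infty\le k/2$.
\end{assumption}

Persistent disturbances call for a discontinuous update, as \citep{source} points out. Over an
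infinite horizon we must also stop the weights from drifting out of the cube where
\eqref{e:scaled} holds. We add the leakage term of adaptive control \citep{ioannou}, made
superlinear as in fixed-time control \citep{polyakov}:
\begin{equation}\label{e:slide}
\dot\theta\in-k\Sign(\nabla_\theta E)
-\lambda\big(1+\|\theta-\theta_A\|_\infty\big)(\theta-\theta_A)+\Delta(t).
\end{equation}
Here $E$ is the loss in \eqref{e:law} on the current data, and $\Sign$ acts on each coordinate,
with $\Sign(0)=[-1,1]$. A solution is an absolutely continuous function satisfying
\eqref{e:slide} almost everywhere; solutions exist \citep{filippov}. The law uses no
derivatives of the data.

\begin{theorem}\label{thm:track}
Take any network from Lemma~\ref{lem:network} and any $T,k,\nu,Y>0$. There are $A$ and
$\lambda$ such that, for every data path and disturbance satisfying Assumption~\ref{as:move}
and every $\theta(0)\in\R^P$, every solution of \eqref{e:slide} is bounded on $[0,\infty)$ and
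has $\bar e(t)=0$ for all $t\ge T$.
\end{theorem}

\begin{proof}
Choose $r\in(0,r_0]$ so small that
\[
\frac{2r}{3k}\log\Big(1+\frac1r\Big)\le\frac T2,\qquad
Mr(6k+\nu)\le\frac{k\mu}{8},\qquad \frac{8NmMr}{k\mu}\le\frac T2 .
\]
Put $\lambda=3k/r$. Then choose $A\ge1$ so large that $6kY/r+\nu\le kA\mu/8$ and $Y\le AMr$.

Let $\vartheta=\theta-\theta_A$ and $\rho=\|\vartheta\|_\infty$. For almost every $t$ with
$\rho\ge r$, a coordinate attaining the maximum gives
\[
\dot\rho\le\tfrac32k-\lambda\rho(1+\rho)\le-\tfrac\lambda2\rho(1+\rho).
\]
So the solution is bounded and cannot leave $Q(\theta_A,r)$. It enters this cube within time
$\frac2\lambda\int_r^\infty\frac{d\rho}{\rho(1+\rho)}=\frac{2r}{3k}\log(1+1/r)\le T/2$.

Inside the cube, $F(\theta_A,\cdot)\equiv0$, \eqref{e:scaled} and Taylor's formula give
\begin{equation}\label{e:taylor}
\|F\|_\infty\le AMr,\qquad\|\partial_XF\|\le AMr,\qquad\|J\vartheta-F\|_\infty\le AMr^2 .
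\end{equation}
When $D>0$, let $v$ have entries $\sign(\bar e_i)|\bar e_i|^\alpha/D^\alpha$. Then
$\|v\|_1\ge1$, $v^\top\bar e\ge0$ and $\nabla_\theta E=D^\alpha J^\top v$. At almost all such
times,
\[
\dot D=v^\top\big(J\dot\theta+\partial_XF\,\dot X-\dot y^\star\big).
\]
We bound three contributions to $\dot D$. The sign term and the disturbance together
contribute at most $-\frac k2\|J^\top v\|_1\le-\frac k2A\mu\|v\|_1$. Next, $F=\bar e+y^\star$
and \eqref{e:taylor} give $v^\top J\vartheta\ge-(Y+AMr^2)\|v\|_1$. Since
$\lambda(1+\rho)\le6k/r$, the leakage contributes at most $(6kY/r+6kAMr)\|v\|_1$. The motion
of the data contributes at most $(AMr+1)\nu\|v\|_1$. Altogether,
\[
\dot D\le-\Big(\frac{kA\mu}{2}-AMr(6k+\nu)-\frac{6kY}{r}-\nu\Big)\|v\|_1\le-\frac{kA\mu}{4}.
\]
On entry to the cube, $D\le Nm(AMr+Y)\le2NmAMr$. The absolutely continuous function $D$
therefore reaches zero within a further time $8NmMr/(k\mu)\le T/2$. The same inequality
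prevents it from becoming positive again.
\end{proof}

\begin{remark}
The initial state in Theorem~\ref{thm:track} is arbitrary. So the data set may be replaced
abruptly by any other member of $\cD$, any number of times, and the error is zero whenever
time $T$ has passed since the last replacement.
\end{remark}

\section{Lower bound on the number of weights}\label{s:lower}

We now show that the factor $d$ in \eqref{e:count} is forced, whatever the architecture. Let
$f_\theta(x)\in\R^m$ be any function that is jointly continuous in $\theta\in\R^P$ and
$x\in[0,1]^d$. Call a function of the data \emph{symmetric} if it is unchanged when the $N$
input--target pairs are permuted.

\begin{assumption}\label{as:law}
Training follows $\dot\eta=V(\eta,X,y^\star)$ from a fixed state $\eta(0)\in\R^{P'}$, where the
first $P$ coordinates of $\eta$ are $\theta$. The field $V$ is symmetric and is continuous on
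$\R^{P'}\times\cD$.
\end{assumption}

This covers \eqref{e:law} and gradient flow. The extra coordinates, which are not counted in
$P$, can hold momentum, adaptive gains or a clock.

Let $\hat d$ be the largest power of two not exceeding $d$. Let $\mathcal C_s$ be the space of
ordered $s$-tuples of distinct points of $\R^{\hat d}$. The symmetric group $\mathfrak S_s$
permutes the points, and also the coordinates of $\R^s$. This defines a vector bundle
\[
\xi_s:\ (\mathcal C_s\times\R^s)/\mathfrak S_s\longrightarrow\mathcal C_s/\mathfrak S_s ,
\]
whose fibre over a set of points consists of the real labellings of that set. Cohomology has
coefficients in $\Z/2$. We write $\mathsf w$ for the total Stiefel--Whitney class and
$\bar{\mathsf w}=\mathsf w^{-1}$ for the dual class. We use the theorem of \citet{chisholm},
due to \citet{cohen} in the plane (see also \citep{bcclz}): if $\hat d$ and $s$ are powers of
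two, then
\begin{equation}\label{e:chisholm}
\bar{\mathsf w}_{(\hat d-1)(s-1)}(\xi_s)\ne0 .
\end{equation}
This is trivial when $\hat d=1$ or $s=1$.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:data} and~\ref{as:law} hold, and let $T>0$. Suppose that, for every
data set in $\cD$, every maximal solution is defined on $[0,T]$ and has
$\|\bar e(T)\|_\infty<Y$. Then $P\ge mN$. Moreover, if $s\le N$ is a power of two and
$\gamma\le1/(4sN^{1/d})$, then
\[
P\ge N+(\hat d-1)(s-1)\lfloor N/s\rfloor .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a continuous learning rule.} We construct a continuous symmetric map
$\Theta:\cD\to\R^P$ such that
\begin{equation}\label{e:rule}
\|F(\Theta(X,y^\star),X)-y^\star\|_\infty<Y\quad\text{on }\cD .
\end{equation}
Solutions may not be unique, so we first smooth the field. Let $V_n$ be the convolution of $V$,
in $\eta$ only, with a smooth mollifier of radius $1/n$. It is symmetric, jointly continuous,
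and locally Lipschitz in $\eta$ uniformly over $\cD$. Its solutions are thus unique, symmetric
and continuous in the data. It suffices to find one $n$ for which they all exist on $[0,T]$
and have error less than $Y$ at time $T$; their weights at time $T$ then define $\Theta$.

Suppose each $n$ has a data set $Z_n$ for which this fails. Along a subsequence,
$Z_n\to Z\in\cD$, so $V_n(\cdot,Z_n)\to V(\cdot,Z)$ uniformly on compact sets. Kamke's
convergence theorem \citep[Chapter~II, Theorem~3.2]{hartman} then gives a maximal solution for
$V(\cdot,Z)$, and a further subsequence of the solutions for $V_n(\cdot,Z_n)$ that are
eventually defined, and converge uniformly to it, on each compact subinterval of its domain.
By hypothesis this domain contains $[0,T]$ and the limiting error at time $T$ is less than
$Y$. This contradicts the choice of $Z_n$.

\emph{Step 2: an odd map without zeros.} For $\|y\|_\infty=Y$ put
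\[
\Psi(X,y)=\Theta(X,y)-\Theta(X,-y).
\]
This map is continuous, symmetric and odd in $y$. It never vanishes: otherwise, by
\eqref{e:rule}, one output vector would be at distance less than $Y$ from both $y$ and $-y$.
For a fixed $X$, the Borsuk--Ulam theorem now gives $P\ge mN$. From here on we set all target
coordinates but the first to zero, so that $y\in\R^N$.

\emph{Step 3: a family of separated inputs.} Write $U(z)=z/\|z\|_2$. For
$(z_1,\dots,z_s)\in\mathcal C_s$, consider the spatial ranks of multivariate statistics,
\[
p_i=\frac1s\sum_{l\ne i}U(z_i-z_l).
\]
They lie in the unit ball, depend continuously on the $z_i$, and are permuted with them. As $U$
is the gradient of a convex function,
$\langle U(z_i-z_l)-U(z_j-z_l),z_i-z_j\rangle\ge0$ for distinct $i,j,l$. Hence
$\langle p_i-p_j,U(z_i-z_j)\rangle\ge2/s$, and so $\|p_i-p_j\|_2\ge2/s$.

Let $q=\lfloor N/s\rfloor$ and $a=\lceil N^{1/d}\rceil\le2N^{1/d}$. Divide $[0,1]^d$ into
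$a^d\ge N$ equal cubes, and regard $\R^{\hat d}$ as a coordinate subspace of $\R^d$. Given an
element of $\mathcal C_s^{\,q}$, place $s$ inputs in each of the first $q$ cubes, at the centre
plus $p_i/(4a)$, using the ranks of the corresponding tuple. Place the other $N-qs$ inputs at
the centres of further cubes, one in each. All distances are at least $1/(2as)\ge\gamma$. We
obtain a continuous map $\mathcal C_s^{\,q}\to\cX$ that commutes with the permutations in
$\mathfrak S_s^{\,q}$.

\emph{Step 4: the obstruction.} Over $B=(\mathcal C_s/\mathfrak S_s)^q$, let $\xi$ be the
product of $q$ copies of $\xi_s$ plus a trivial bundle of rank $N-qs$. It has rank $N$. By
\eqref{e:chisholm}, the Whitney product formula and the K\"unneth theorem,
\begin{equation}\label{e:top}
\bar{\mathsf w}_{j_0}(\xi)\ne0\qquad\text{for }j_0=(\hat d-1)(s-1)q .
\end{equation}
Let $S(\xi)$ be the sphere bundle defined by $\|y\|_\infty=Y$, and let $\mathbb P(\xi)$ be its
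quotient by $y\mapsto-y$. Let $u\in H^1(\mathbb P(\xi))$ be the class of this double cover. By
Steps 2 and 3, $\Psi/\|\Psi\|_2$ defines an odd map $S(\xi)\to S^{P-1}$. Hence $u$ is pulled
back from $\R\mathrm P^{P-1}$, and $u^P=0$.

By the projective bundle theorem, $H^*(\mathbb P(\xi))$ is a free $H^*(B)$-module with basis
$1,u,\dots,u^{N-1}$, and $\sum_{i=0}^N\mathsf w_i(\xi)u^{N-i}=0$. Let $\pi_j$ be the
coefficient of $u^{N-1}$ in $u^{N-1+j}$, so that $\pi_0=1$ and $\pi_j=0$ for $j<0$. Multiplying
the relation by $u^{j-1}$ gives $\sum_i\mathsf w_i(\xi)\pi_{j-i}=0$ for $j\ge1$. Thus
$\pi_j=\bar{\mathsf w}_j(\xi)$. By \eqref{e:top}, $u^{N-1+j_0}\ne0$, and therefore
$P\ge N+j_0$.
\end{proof}

Fix $T$, $Y$, $\alpha$ and $\beta$. Let $P^\star$ be the least number of weights of a sigmoid
network that has $T$-universal initial weights for \eqref{e:law}, for some choice of gains.

\begin{corollary}\label{cor:threshold}
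Fix $d$ and $m$, and let $N\to\infty$ with $\gamma=o(N^{-1/d})$ and $\log(1/\gamma)=o(N)$. Then
\[
\big(\max\{m,\hat d\}-o(1)\big)N\le P^\star\le\big(d+m-1+o(1)\big)N .
\]
In particular, $P^\star=(1+o(1))\,dN$ if $m=1$ and $d$ is a power of two. In every case the two
leading constants differ by a factor less than three.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main} with \eqref{e:count}. For each fixed power of two
$s$, Theorem~\ref{thm:lower} applies for all large $N$. It gives $P^\star\ge mN$ and
$\liminf P^\star/N\ge1+(\hat d-1)(1-1/s)$. Let $s\to\infty$. The last claim follows from
$d<2\hat d$.
\end{proof}

\begin{remark}
The condition $\gamma=o(N^{-1/d})$ is mild, since $\cX$ is empty unless $\gamma=O(N^{-1/d})$.
By Remark~\ref{rem:gf}, the same bounds hold for ordinary gradient flow if the goal is a fixed
error below $Y$ by time $T$. Steps 2--4 use only \eqref{e:rule}, so the lower bound also holds
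for any fixed number of full-batch gradient descent steps on a smooth network. It does not
conflict with guarantees such as those of \citep{bombari}: below the threshold every
initialization fails on some data set, but it may succeed on most.
\end{remark}

\section{Conclusion and Future Work}\label{s:conclusion}

The finite-time update of \citep{source} can be guaranteed in advance on all separated data
sets at once. For scalar targets in a dimension that is a power of two, this takes
$(1+o(1))dN$ weights, and no continuous symmetric training law can do with fewer. The same
network tracks moving data exactly under persistent disturbances.

The results have limits. The initialization is designed, and we claim nothing for standard
random weights. The constants $\eps$, $\mu$, $r_0$ and $M$ are independent of the data, but
they come from compactness and we have not estimated them. The weights may be very large,
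training is lazy, and no polynomial bound on the number of discrete steps follows. It would be
useful to know how many more weights such a bound costs. The exact constant in
Corollary~\ref{cor:threshold} also remains open for general $d$ and $m$.

\section*{Broader Impact}

This work is theoretical and reports no experiments. Guarantees that hold for all data sets are
relevant to systems that learn under a deadline or from adversarial data. Ours concern
training error in exact arithmetic, and give no assurance about predictions on unseen inputs.

\end{document}
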